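# Sharp Risk Comparisons of Early Stopping and Tikhonov Regularization for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare early-stopped gradient descent with Tikhonov regularization, problem by problem, in well-specified logistic regression. Suppose that the features and the true parameter are bounded, and that Tikhonov regularization with a penalty $\lambda\gtrsim\log n/n$ has excess risk at most $\varepsilon\ge 1/n$. We show that gradient descent then achieves excess risk of order $\varepsilon+\varepsilon^{1/6}n^{-2/3}$, and that the second term cannot be improved. Thus early stopping dominates the explicit penalty down to the level $n^{-4/5}$, and not below. For Gaussian designs we prove a polynomial separation as well, in contrast with least squares.

## 1 Introduction

Stopping a gradient method before convergence is a common substitute for penalizing the norm of the solution [18]. The running time plays the part of an inverse penalty, and one run produces a whole regularization path. It is natural to ask whether this convenience has a statistical cost.

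Worst-case rates over a class of problems do not answer this question, since two methods with the same worst case can differ widely on a given problem. For least squares, an instance-wise answer is available. With a fixed design, the risk of gradient flow at time $1/\lambda$ is at most $1.69$ times that of ridge regression with penalty $\lambda$ [1]. Wu, Bartlett, Lee, Kakade and Yu [16] proved a constant-factor comparison for well-specified random design regression, including Gaussian designs. In their terminology, gradient descent *dominates* ridge regression.

Much less is known for other losses. The two paths have been compared in distance and in direction [13, 7, 17]. Parallel upper bounds on the two risks are derived in [10], and refined upper bounds for Tikhonov regularization in [9]. None of these results bounds the excess risk of one method by that of the other. To our knowledge, whether dominance holds for logistic regression has remained open, even for Gaussian designs.

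In this paper we show that it does not, and we determine by how much it fails for bounded features. If Tikhonov regularization has excess risk at most $\varepsilon\ge1/n$, gradient descent attains the order $\varepsilon+\varepsilon^{1/6}n^{-2/3}$. No source or capacity condition is needed. For every $\varepsilon$ between $1/n$ and a constant times $n^{-4/5}$, we construct a problem on which this order is exact. We also give a Gaussian design on which Tikhonov regularization has excess risk $O(1/n)$, while every gradient descent iterate has excess risk at least of order $n^{-6/7}$.

Section 2 introduces the setting and the two algorithms. Section 3 contains the results and a discussion. All proofs are in the appendices.

**Notation.** We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if the bound holds in both directions. In Theorem 1 and its proof, $C$ depends only on the radius $R$ of Assumption 2. In Theorems 2 and 3 it is absolute. For a positive semidefinite operator $M$, let $\|v\|_M^2=\langle v,Mv\rangle$ and $M_\lambda=M+\lambda I$. Sample averages are denoted by $P_n$, population averages by $P$, and $L^p$ norms of functions of $x$ by $\|\cdot\|_p$.

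## 2 Learning with the Logistic Loss

**Learning Setting.** Let $z=(x,y)$ be a random pair, with $x$ in a separable Hilbert space and $y\in\{0,1\}$. Given independent copies $z_1,\dots,z_n$, $n\ge2$, the expected and empirical risks are
$$L(w)=P\big[\log(1+e^{\langle w,x\rangle})-y\langle w,x\rangle\big],\qquad \hat L(w)=P_n\big[\log(1+e^{\langle w,x\rangle})-y\langle w,x\rangle\big].$$
We set $\sigma(a)=1/(1+e^{-a})$, $\Sigma=P[x\otimes x]$ and $\hat\Sigma=P_n[x\otimes x]$. The model is well specified throughout.

**Assumption 1.** There is $w_*$ such that $\Pr(y=1\mid x)=\sigma(f_*(x))$, where $f_*(x)=\langle w_*,x\rangle$.

The excess risk is $\mathcal E(w)=L(w)-L(w_*)$.

**Explicit and Implicit Regularization.** For $\lambda>0$, Tikhonov regularization returns
$$u_\lambda=\arg\min_w\Big\{\hat L(w)+\frac\lambda2\|w\|^2\Big\}.$$
Gradient descent (GD) with step-sizes $\eta_t\in(0,1]$ is the iteration
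$$w_0=0,\qquad w_{t+1}=w_t+\frac{\eta_t}{n}\sum_{i=1}^n\big(y_i-\sigma(\langle w_t,x_i\rangle)\big)x_i .$$
We write $S_t=\sum_{k<t}\eta_k$. A *run* of GD is any choice of such step-sizes, possibly depending on the sample.

## 3 Implicit versus Explicit Regularization

We give the comparison theorem in Subsection 3.1 and the separations in Subsection 3.2. Subsection 3.3 explains where the exponents come from.

### 3.1 Finite Sample Comparison for Bounded Features

**Assumption 2.** $\|x\|\le1$ almost surely, and $\|w_*\|\le R$.

This covers logistic regression with any bounded kernel, when the true log-odds belong to the hypothesis space.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let GD use a constant step-size $\eta\in(0,1]$. There is $C_0=C_0(R)$ such that, for every $\lambda\ge C_0\log n/n$, some deterministic $t\le4/(\eta\lambda)$ satisfies*
$$\mathbb E\,\mathcal E(w_t)\lesssim\varepsilon+\varepsilon^{1/6}n^{-2/3},\qquad\text{where }\ \varepsilon=\mathbb E\,\mathcal E(u_\lambda)+\frac1n .$$

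The right-hand side contains the actual risk of $u_\lambda$ on the problem at hand. Since $\varepsilon^{1/6}n^{-2/3}=\varepsilon^{1/6}(n^{-4/5})^{5/6}$ and $\varepsilon\ge1/n$, we obtain two simpler forms.

**Corollary 1.** *Under the conditions of Theorem 1,*
$$\inf_t\mathbb E\,\mathcal E(w_t)\lesssim\mathbb E\,\mathcal E(u_\lambda)+n^{-4/5}\qquad\text{and}\qquad\inf_t\mathbb E\,\mathcal E(w_t)\lesssim n^{1/6}\Big(\mathbb E\,\mathcal E(u_\lambda)+\frac1n\Big).$$

In particular, GD is within a constant factor of $u_\lambda$ whenever the latter has expected excess risk at least $n^{-4/5}$.

### 3.2 Separations for Bounded and Gaussian Features

The second term in Theorem 1 is necessary throughout the range in which it matters.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n$ and every $\varepsilon\in[1/n,\,cn^{-4/5}]$, there is a finite-dimensional problem satisfying Assumptions 1 and 2 with $R=2$, such that*
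$$\mathbb E\,\mathcal E(u_\lambda)\lesssim\varepsilon\qquad\text{for }\lambda=\varepsilon^{1/6}n^{-2/3},$$
*while, with probability at least $0.99$, every run of GD satisfies*
$$\inf_{t\ge0}\mathcal E(w_t)\gtrsim\varepsilon^{1/6}n^{-2/3}.$$

The lower bound applies even if an oracle chooses the step-sizes and the stopping time after seeing the sample. Taking $\varepsilon=1/n$, and then $\varepsilon$ a small multiple of $n^{-4/5}$, gives the following.

**Corollary 2.** *In Corollary 1, the factor $n^{1/6}$ cannot be replaced by $o(n^{1/6})$. The term $n^{-4/5}$ cannot be replaced by $o(n^{-4/5})$, whatever the multiplicative constant.*

The features in Theorem 2 have dependent coordinates. The next result shows that dominance also fails for Gaussian designs, where it holds for least squares [16].

**Theorem 3.** *For all sufficiently large $n$, there is a problem satisfying Assumption 1, with $x\sim N(0,\Sigma)$, $\|\Sigma\|=1$ and $\|w_*\|\le2$, and there is $\lambda>0$, such that*
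$$\mathbb E\,\mathcal E(u_\lambda)\lesssim n^{-1},$$
*while, with probability at least $0.99$, every run of GD satisfies*
$$\inf_{t\ge0}\mathcal E(w_t)\gtrsim n^{-6/7}.$$

### 3.3 Discussion and Proof Sketch

Both methods are described by the same three quantities. Let
$$h=\frac1{n\lambda},\qquad\theta_\lambda(x)=\frac1n\langle x,\Sigma_\lambda^{-1}x\rangle\le h,$$
and define
$$B(\lambda)=\lambda^2\|\Sigma_\lambda^{-1}w_*\|_\Sigma^2,\qquad V(\lambda)=\frac1n\operatorname{tr}(\Sigma^2\Sigma_\lambda^{-2}),\qquad A(\lambda)=P\big[f_*^2\,\theta_\lambda^2\big].$$
The first two are the familiar bias and variance of ridge regression. The third comes from the curvature of $\sigma$. A training point moves its own prediction by an amount of order $\theta_\lambda(x)$. At second order, this pushes the estimate away from zero with a force of order $f_*(x)\theta_\lambda(x)^2$. Such inflation of logistic estimates is well known [5, 14], and its interplay with penalties was studied asymptotically in [12].

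Proposition 2 shows that GD, stopped at a time of order $1/\lambda$, has risk at most of order $B+V+h^2A+1/n$ in the relevant range. Proposition 1 shows that if $u_\lambda$ has risk $\varepsilon$, then
$$V\lesssim\varepsilon,\qquad A\lesssim\lambda+\sqrt\varepsilon,\qquad B\lesssim\varepsilon+h^2A.$$
The bias can therefore exceed $\varepsilon$, but only by an amount of order $h^2\sqrt\varepsilon$, which the inflation may cancel. Since also $B\lesssim\lambda$, the worst case occurs when $\lambda=h^2\sqrt\varepsilon$, that is, at $\lambda=\varepsilon^{1/6}n^{-2/3}$. In the problem of Theorem 2, the penalty cancels the inflation in two directions at once. Along GD, the two cancellations happen at different times.

Several ingredients come from earlier work. Deleting one point is the basic device of stability analysis [3], and the scalar equation for a training residual is familiar from [4, 14]. We split the spectrum into a head and a tail as in [2]. Expanding the squared distance to a comparator is a standard step in the analysis of early stopping, see for example [8, Lemma 1] and [10]. Our comparator moves with time and depends on the sample.

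The results have some limits. Theorem 1 does not cover penalties below $C_0\log n/n$, its stopping time depends on the distribution, and its constants grow rapidly with $R$. The separations use a precisely tuned penalty, and concern GD iterates with step-sizes at most one. We do not claim that the exponent $6/7$ is optimal.

# Appendices: Proofs

Assumptions 1 and 2 are in force in Appendices B–D. Symbols introduced inside a proof are local to it.

## A Basic Lemmas

Write $\xi=y-\sigma(f_*(x))$ for the label noise. Let $\phi(b)=\min(b^2,|b|)$, so that $\phi(a+b)\le4\phi(a)+4\phi(b)$.

All derivatives of $\sigma$ are bounded, and $0<\sigma'\le1/4$. Also $a\sigma''(a)<0$ for $a\ne0$, and $\sigma''(a)=-a/8+O(|a|^3)$. For $|a|\le M$, with constants depending on $M$,
$$b\big(\sigma(a+b)-\sigma(a)\big)\gtrsim\frac{b^2}{1+|b|}\gtrsim\phi(b).\tag{1}$$
Since $\mathcal E(w)=P\int_0^{\langle w-w_*,x\rangle}(\sigma(f_*+s)-\sigma(f_*))\,ds$, it follows that
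$$P\big[\phi(\langle w-w_*,x\rangle)\mathbf 1_{|f_*|\le M}\big]\lesssim\mathcal E(w)\le\|w-w_*\|_\Sigma^2.\tag{2}$$
By Cauchy–Schwarz,
$$\|P[m(x)x]\|_{\Sigma_\lambda^{-1}}\le\|m\|_2,\qquad\Big\|\frac1n\sum_ic_ix_i\Big\|_{\hat\Sigma_\lambda^{-1}}^2\le\frac1n\sum_ic_i^2.\tag{3}$$

We use two forms of Rosenthal's inequality [11]. Let $Y_j$ be independent centered vectors in a Hilbert space, with $\|Y_j\|\le b$ and $\sum_j\mathbb E\|Y_j\|^2\le v$. Let $W_j\ge0$ be independent. Then
$$\mathbb E\Big\|\sum_jY_j\Big\|^6\lesssim v^3+b^4v,\qquad\mathbb E\Big(\sum_jW_j\Big)^3\lesssim\Big(\sum_j\mathbb EW_j\Big)^3+\sum_j\mathbb EW_j^3.\tag{4}$$

**Lemma 1.** *If $\|x\|\le1$ and $\lambda\ge C_0\log n/n$ with $C_0$ large enough, the event $\mathcal A=\{\Sigma_\lambda/2\preceq\hat\Sigma_\lambda\preceq2\Sigma_\lambda\}$ has probability $1-O(n^{-4})$.*

*Proof.* The matrix Bernstein inequality of [6] concerns i.i.d. centered symmetric matrices with $\|X_i\|\le b$, $\|\mathbb EX_i^2\|\le v$ and $\operatorname{tr}\mathbb EX_i^2\le vk$. It states that $\|P_nX\|\le\sqrt{2vs/n}+bs/(3n)$, except with probability $2ks/(e^s-s-1)$.

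Apply it to $X_i=\Sigma_\lambda^{-1/2}(x_i\otimes x_i-\Sigma)\Sigma_\lambda^{-1/2}$, with $b=v=k=1/\lambda$ and $s=10\log n$. In infinite dimension, restrict to the first $N$ eigenvectors of $\Sigma$ and let $N\to\infty$. ∎

The next lemma quantifies the inflation.

**Lemma 2.** *For $y\in\{0,1\}$, $a\in\mathbb R$ and $\theta\in[0,1]$, let $r(y,a,\theta)$ be the unique solution of $r=y-\sigma(a+\theta r)$. Let $m(a,\theta)$ be its mean when $\Pr(y=1)=\sigma(a)$. Then, with an absolute constant,*
$$m(a,\theta)=-\tfrac12\sigma'(a)\sigma''(a)\theta^2+O(|a|\theta^3).$$
*In particular, $a\,m(a,\theta)\asymp a^2\theta^2$ if $|a|\le R$ and $\theta$ is small enough in terms of $R$.*

*Proof.* The map $r\mapsto r+\sigma(a+\theta r)$ has slope at least one. Hence the solution is unique and lies in $[-1,1]$. By implicit differentiation, all its partial derivatives are bounded.

Taking the mean in
$$r=y-\sigma(a)-\sigma'(a)\theta r-\tfrac12\sigma''(a)\theta^2r^2+O(\theta^3),$$
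and using $\mathbb Er^2=\sigma'(a)+O(\theta)$, identifies the Taylor polynomial of $m$ in $\theta$. The symmetry $(y,a,r)\mapsto(1-y,-a,-r)$ shows that $m$ is odd in $a$. Therefore $\partial_\theta^3m=O(|a|)$, which bounds the remainder. ∎

## B Lower Bounds for Tikhonov Regularization

**Proposition 1.** *Let $\lambda\ge C_0\log n/n$ with $C_0=C_0(R)$ large enough, and let $\varepsilon=\mathbb E\,\mathcal E(u_\lambda)+1/n$. Then*
$$V(\lambda)\lesssim\varepsilon,\qquad A(\lambda)\lesssim\lambda+\sqrt\varepsilon,\qquad B(\lambda)\lesssim\varepsilon+h^2A(\lambda).$$

*Proof.* Enlarging $C_0$ makes $h$ as small as needed. Write $u=u_\lambda$ and $r_i=y_i-\sigma(\langle u,x_i\rangle)$, so that
$$\lambda u=\frac1n\sum_ir_ix_i.\tag{5}$$
We first show that $r_i$ is close to a quantity that does not depend on the other labels.

*Step 1: deleting one point.* Let $u^{(i)}$ minimize the penalized objective without its $i$-th summand, and let $\Delta_i=u-u^{(i)}$. Subtracting the two optimality conditions gives
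$$\Big(\sum_{l\ne i}d_l^{(i)}x_l\otimes x_l+n\lambda I\Big)\Delta_i=r_ix_i,\tag{6}$$
where $d_l^{(i)}$ is the secant slope of $\sigma$ between $\langle u,x_l\rangle$ and $\langle u^{(i)},x_l\rangle$. Hence
$$\|\Delta_i\|\le h,\qquad\sum_{l\ne i}d_l^{(i)}\langle\Delta_i,x_l\rangle^2\le h.$$
Let $\mathcal G=\{l:|\langle u-w_*,x_l\rangle|\le2\}$. For $l\in\mathcal G$ we have $d_l^{(i)}\ge c_1:=\sigma'(R+3)$. Put
$$\varepsilon'=\mathbb E\min\{1,\langle u^{(1)}-w_*,x_1\rangle^2\}.$$
Since $h\le1$, we have $\Pr(1\notin\mathcal G)\le\varepsilon'$. On $\mathcal A$,
$$\|\Delta_1\|_\Sigma^2\le\frac2n\sum_l\langle\Delta_1,x_l\rangle^2+2\lambda h^2\lesssim\frac1n+h^2\frac{|\mathcal G^c|}n .$$
As $x_1$ is independent of $u^{(1)}$, inequality (2) gives $\varepsilon'\lesssim\varepsilon+\mathbb E\|\Delta_1\|_\Sigma^2\lesssim\varepsilon+h^2\varepsilon'$. Thus $\varepsilon'\lesssim\varepsilon$.

*Step 2: the influence of a point on itself.* For $d\in[0,1]^n$, define
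$$\theta_i(d)=\Big\langle x_i,\Big(\sum_{l\ne i}d_l\,x_l\otimes x_l+n\lambda I\Big)^{-1}x_i\Big\rangle\in[0,h].$$
This is non-increasing in each weight. By (6), $\langle\Delta_i,x_i\rangle=\theta_ir_i$ with $\theta_i=\theta_i(d^{(i)})$. The number $\theta_i^*=\theta_i(\mathbf 1)$ depends only on the features, and $0\le\theta_i-\theta_i^*\le p_i+q_i$, where
$$p_i=\theta_i(c_1\mathbf 1_{\mathcal G})-\theta_i(c_1\mathbf 1),\qquad q_i=\theta_i(c_1\mathbf 1)-\theta_i(\mathbf 1).$$
Both differences lie in $[0,h]$.

To bound $p_i$, let $M_J=c_1\sum_{l\in J}x_l\otimes x_l$. For $i\in J$, the Sherman–Morrison formula gives
$$\ell_i(J):=c_1\langle x_i,(M_J+n\lambda I)^{-1}x_i\rangle=\frac{c_1\theta_i(c_1\mathbf 1_J)}{1+c_1\theta_i(c_1\mathbf 1_J)}.$$
The sum $\sum_{i\in J}\ell_i(J)=\operatorname{tr}M_J(M_J+n\lambda I)^{-1}$ is non-decreasing in $J$. With $[n]=\{1,\dots,n\}$, we get
$$\sum_{i\in\mathcal G}p_i\lesssim\sum_{i\in\mathcal G}\big(\ell_i(\mathcal G)-\ell_i([n])\big)\le\sum_{i\notin\mathcal G}\ell_i([n])\le h|\mathcal G^c|.$$
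By exchangeability, $\mathbb Ep_1^2\lesssim h^2\varepsilon'$.

To bound $q_1$, let $N=\frac1n\sum_{l\ne1}x_l\otimes x_l$. Since $1/n\le\lambda$, we have $N_\lambda\asymp\Sigma_\lambda$ on $\mathcal A$. Convexity of $s\mapsto\theta_1(s\mathbf 1)$ gives
$$q_1\le\frac1n\|(c_1N+\lambda I)^{-1}x_1\|_N^2.$$
Write $x_1=\lambda a+\Sigma a$ with $a=\Sigma_\lambda^{-1}x_1$. On $\mathcal A$,
$$nq_1\lesssim\|a\|_N^2+\|\Sigma a\|^2_{N_\lambda^{-1}}\lesssim\|a\|_N^2+\|a\|_\Sigma^2.$$
Since $a$ is independent of $N$, it follows that $\mathbb Eq_1^2\le h\,\mathbb Eq_1\lesssim hV+1/n$.

Now let $r_i^*=r(y_i,f_*(x_i),\theta_i^*)$, in the notation of Lemma 2. We have $r_i=y_i-\sigma(\langle u^{(i)},x_i\rangle+\theta_ir_i)$. The slope bound in the proof of Lemma 2 gives
$$|r_i-r_i^*|\le\min\{1,|\langle u^{(i)}-w_*,x_i\rangle|\}+\theta_i-\theta_i^*.$$
Consequently,
$$\rho^2:=\mathbb E(r_1-r_1^*)^2\lesssim\varepsilon+hV.\tag{7}$$

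*Step 3: the variance.* Let $Z=\frac1n\sum_ir_i^*x_i-\lambda w_*$. For a vector $g$, set $k=\Sigma\Sigma_\lambda^{-2}g$ and $\chi=\lambda\Sigma_\lambda^{-2}g$. Equation (5) gives
$$\langle Z,k\rangle=P\big[\langle u-w_*,x\rangle\langle\chi,x\rangle\big]-\frac1n\sum_i(r_i-r_i^*)\langle k,x_i\rangle.\tag{8}$$
We shall use the elementary inequality
$$|ab|\le K\phi(a)+b^2/K\qquad\text{for }|b|\le K.\tag{9}$$

Take $g=P_n[\xi x]$. Given the features, $r_i^*$ is a function of $y_i$ alone. It has the sign of $2y_i-1$, and absolute value at least $\sigma(-R-1)$. Its conditional covariance with $y_i$ is therefore bounded below by a positive constant. The cross terms vanish, so $\mathbb E\langle Z,k\rangle\gtrsim V$.

Next, $\mathbb E\|\chi\|_\Sigma^2\le V$ and $\mathbb E\|k\|_{\Sigma_\lambda}^2\le V$. Since $\|k\|\le n$, Lemma 1 gives $\mathbb E\|k\|_{\hat\Sigma}^2\lesssim V+1/n$.

For fixed $x$, the variable $\langle\chi,x\rangle$ is a linear combination of the $\xi_i$. On $\mathcal A$, its squared coefficients sum to at most $2h$. By Hoeffding's inequality, $\Pr(|\langle\chi,x\rangle|>1)\lesssim n^{-4}$. As $\|u-w_*\|\,\|\chi\|\lesssim n^2$, this event contributes $O(1/n)$ to the expectation of (8).

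For every $K\ge1$, we conclude from (7)–(9) that
$$V\lesssim K\varepsilon+V/K+\rho\sqrt{V+1/n}\lesssim K\varepsilon+(K^{-1}+Kh)V.$$
Choosing $K$ large and then $h$ small proves $V\lesssim\varepsilon$. In particular, $\rho^2\lesssim\varepsilon$.

*Step 4: the inflation.* On $\mathcal A$ we have $\theta_1^*\asymp\theta_\lambda(x_1)$. Pair (5) with $w_*$ and apply Lemma 2:
$$A\lesssim\mathbb E[r_1^*f_*(x_1)]+1/n\le\lambda R\,\mathbb E\|u\|+R\rho+1/n.$$
Strong convexity gives $\lambda\|u-w_*\|\le\|P_n[\xi x]\|+\lambda R$. Hence $A\lesssim\lambda+\sqrt\varepsilon$.

*Step 5: the bias.* Take $g=-\lambda w_*$ in (8). Then $\|\chi\|\le R$, and both $\|\chi\|_\Sigma^2$ and $\|k\|_\Sigma^2$ are at most $B$. By Lemma 2 and Cauchy–Schwarz,
$$\mathbb E\langle Z,k\rangle=B+\mathbb E\big[m(f_*(x_1),\theta_1^*)\langle k,x_1\rangle\big]\ge B-C\sqrt{(h^2A+1/n)B}.$$
For $K\ge\max(1,R)$, the right-hand side of (8) has expectation at most $CK\varepsilon+B/K+\rho\sqrt B$. Taking $K$ large completes the proof. ∎

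## C Bias of Gradient Descent

Let $\bar w_t$ be GD on $L$, with $\bar w_0=0$ and constant step-size $\eta$. Put $e_t=\bar w_t-w_*$ and $E_t=\|e_t\|_\Sigma$.

**Lemma 3.** *We have $\|e_t\|\le R$, $\eta\sum_tE_t^2\lesssim1$, and $E_t\lesssim E_s$ for $s\le t$. Moreover, if $\lambda\le1$ and $T=\lceil1/(\eta\lambda)\rceil$, then $E_T^2\lesssim B(\lambda)$.*

*Proof.* We can write $e_{t+1}=(I-\eta H_t)e_t$, with $0\preceq H_t\preceq\Sigma/4$. Thus $\|e_t\|\le R$, which in turn gives $H_t\asymp\Sigma$ and $\mathcal E(\bar w_t)\asymp E_t^2$.

Summing $\|e_{t+1}\|^2\le\|e_t\|^2-\eta\|e_t\|_{H_t}^2$ proves the second claim. The third holds because $L(\bar w_t)$ is non-increasing.

Set $a_t=\sqrt\eta\,E_t$ and $Q_t=\sum_{s<t}\sqrt{s+1}\,a_s^2$. For $j<t$,
$$\|\bar w_j-\bar w_t\|^2-\|\bar w_{j+1}-\bar w_t\|^2\le2\eta\langle\nabla L(\bar w_j),\bar w_j-\bar w_t\rangle\lesssim a_j^2.$$
Hence
$$\|\bar w_s-\bar w_t\|^2\lesssim\sum_{j=s}^{t-1}a_j^2.\tag{10}$$

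Let $H=\nabla^2L(w_*)\asymp\Sigma$. Then $\nabla L(\bar w_s)=He_s+P[N_s(x)x]$, with $|N_s(x)|\le\langle e_s,x\rangle^2$. It follows that
$$e_t=-(I-\eta H)^tw_*-\eta\sum_{s<t}(I-\eta H)^{t-1-s}P[N_sx].\tag{11}$$
From $\|H(I-\eta H)^l\|\le1/(\eta(l+1))$, Cauchy–Schwarz and $\|P[Nx]\|\le\|N\|_1$, we obtain
$$\|(I-\eta H)^lP[Nx]\|_\Sigma\lesssim\min\Big\{\frac{\|N\|_2}{\eta(l+1)},\ \frac{\|N\|_1}{\sqrt{\eta(l+1)}}\Big\}.\tag{12}$$

Write $w_*=\Sigma v+\lambda v$ with $v=\Sigma_\lambda^{-1}w_*$. By (12), for $t\le T$ the first term in (11) has $\Sigma$-norm $O(\|v\|_\Sigma/(\eta(t+1)))$.

For $s<t/2$, split $N_s=N_s'+N_s''$ with $|N_s'|\le2\langle\bar w_s-\bar w_t,x\rangle^2$ and $|N_s''|\le2\langle e_t,x\rangle^2$. Then
$$\|N_s'\|_2\lesssim\|\bar w_s-\bar w_t\|E_s,\qquad\|N_s''\|_1\lesssim E_t^2.$$
For $s\ge t/2$, use $\|N_s\|_1\lesssim E_{\lceil t/2\rceil}^2$. With $b=\|v\|_\Sigma/\sqrt\eta$, formulas (10)–(12) give
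$$(t+1)a_t\lesssim b+\sum_{s<t}a_s\Big(\sum_{j=s}^{t-1}a_j^2\Big)^{1/2}+t^{3/2}a_{\lceil t/2\rceil}^2.$$
The middle term is at most $Q_t+\sum_{s<t}(s+1)^{-1/2}\sum_{j=s}^{t-1}a_j^2\le3Q_t$. The last term is $O(Q_t)$, because $a_{\lceil t/2\rceil}\lesssim a_s$ for $s<t/2$. With $Y_t=b+Q_t$, we have shown that
$$(t+1)a_t\le C_1Y_t\qquad(t\le T).\tag{13}$$

It remains to prove $Y_T\lesssim b$. Let $m_0=(8C_1)^{-2}$. Since $\sum_sa_s^2\lesssim1$, a greedy partition splits $[0,T)$ into $O(1)$ consecutive blocks. Each block is a singleton or satisfies $\sum_sa_s^2\le m_0$.

For a singleton $\{t\}$, inequality (13) gives $Y_{t+1}-Y_t\le C_1a_tY_t\lesssim Y_t$.

For any other block $[t_0,t_1)$, split the sum according to whether $s+1\le K$. For every $K>0$,
$$Y_{t_1}-Y_{t_0}\le\sqrt K\,m_0+C_1^2Y_{t_1}^2\sum_{j>K}j^{-3/2}\le\sqrt K\,m_0+\frac{3C_1^2Y_{t_1}^2}{\sqrt K}.$$
If $Y_{t_1}>0$, the choice $\sqrt K=C_1Y_{t_1}/\sqrt{m_0}$ makes the right-hand side equal to $Y_{t_1}/2$. Thus $Y_{t_1}\le2Y_{t_0}$.

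Hence $Y_T\lesssim b$, and (13) gives $E_T\lesssim\|v\|_\Sigma/(\eta T)\le\sqrt{B(\lambda)}$. ∎

## D Sample Errors and Proof of Theorem 1

**Proposition 2.** *Let $n^{-5/6}\le\lambda\le1$, $T=\lceil1/(\eta\lambda)\rceil$ and $U=V(\lambda)+h^2A(\lambda)+1/n$. Then*
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\|w_t-w_*\|_\Sigma^2\lesssim B(\lambda)+U+U^3/\lambda^2.$$

*Proof.* All times below are at most $2T$, so $\|w_t\|\le\eta t\le4/\lambda$. We may therefore assume that $n$ is large, and discard events of probability $O(n^{-4})$. Note that $h^6\le1/n$.

*Step 1: a comparator.* Let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,\lambda]$. Then
$$\operatorname{tr}(I-\Pi)+\lambda^{-2}\operatorname{tr}(\Sigma^2\Pi)\le4nV.\tag{14}$$
Define deterministic functions of $z=(x,y)$ by $\alpha_0=0$ and
$$q_t=\frac{\|\Pi x\|^2}n\alpha_t,\qquad r_t=y-\sigma(\langle\bar w_t,x\rangle+q_t),\qquad\alpha_{t+1}=\alpha_t+\eta r_t.$$
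They satisfy $|\alpha_t|\le4/\lambda$ and $|q_t|\le8\theta_\lambda(x)$. Set
$$Y_t(z)=\alpha_t(z)\Pi x-P[\alpha_t\Pi x],\qquad v_t=\bar w_t+P_nY_t.$$
By (14), $\mathbb E\|v_t-\bar w_t\|_\Sigma^2\lesssim V$. Since $\|P[\alpha_t\Pi x]\|\le4/\sqrt\lambda$,
$$\langle v_t,x_i\rangle=\langle\bar w_t,x_i\rangle+q_t(z_i)+b_{t,i}+O(n^{-1/2}),\qquad b_{t,i}=\frac1n\sum_{j\ne i}\langle Y_t(z_j),x_i\rangle.\tag{15}$$

Given $x_i$, the variable $b_{t,i}$ is a sum of independent centered terms bounded by $8h$. Its conditional variance is at most $16\|\Pi x_i\|_\Sigma^2/(n\lambda^2)\le16h$, and has mean $O(V)$. Bernstein's inequality gives $\Pr(|b_{t,i}|>1)\le2e^{-c/h}$.

Also $|b_{t+1,i}-b_{t,i}|\le2\eta$, so it suffices to take a union bound over $i$ and over the $O(n)$ multiples of $\lceil1/\eta\rceil$. We obtain an event $\Omega\subseteq\mathcal A$, of probability $1-O(n^{-4})$, on which $\langle v_t,x_i\rangle=O(1)$ for all $t$ and $i$.

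*Step 2: the comparator nearly follows GD.* Let $g_t=-\nabla\hat L(v_t)-(v_{t+1}-v_t)/\eta$. By (15),
$$g_t=(P_n-P)\big[r_t(I-\Pi)x\big]+P[m_t(x)x]+\frac1n\sum_ic_{t,i}x_i,\tag{16}$$
where $|c_{t,i}|\lesssim|b_{t,i}|+n^{-1/2}$ and
$$m_t(x)=\sigma(\langle\bar w_t,x\rangle)-\mathbb E\big[\sigma(\langle\bar w_t,x\rangle+q_t)\mid x\big].$$
We claim that $G=\eta\sum_{t<2T}\|g_t\|^2_{\Sigma_\lambda^{-1}}$ satisfies
$$\mathbb E\big[(G+G^3)\mathbf 1_\Omega\big]\lesssim U/\lambda+(U/\lambda)^3.\tag{17}$$
We treat the three terms of (16) separately. For the two random terms, by Jensen's inequality in $t$, it suffices to bound the second moment of the norm by $O(U)$, and the sixth by $O(U^3+\lambda^2U)$.

The first term is a sum of independent centered vectors of $\Sigma_\lambda^{-1}$-norm at most $2\sqrt\lambda\,h$. Their total variance is $O(V)$ by (14), so (4) applies.

For the third term, use (3) on $\mathcal A$, together with $\mathbb Eb_{t,i}^2\lesssim V$. For its sixth moment, we decouple as in [15, Section 6.1]. Let $J$ be a uniformly random subset of $\{1,\dots,n\}$, and let $Y^J=\frac1n\sum_{j\notin J}Y_t(z_j)$. Then $b_{t,i}=4\,\mathbb E_J[\mathbf 1_{i\in J}\langle Y^J,x_i\rangle]$.

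Apply Jensen's inequality, and then the second bound in (4) conditionally on $J$ and $Y^J$. With $x$ an independent feature vector,
$$\mathbb E\Big(\frac1n\sum_ib_{t,i}^2\Big)^3\lesssim\mathbb E\|Y^J\|_\Sigma^6+n^{-2}\,\mathbb E\langle Y^J,x\rangle^6.$$
The summands of $Y^J$ have $\Sigma$-norm at most $8\sqrt\lambda\,h$. By the first bound in (4), the right-hand side is therefore
$$O(V^3+\lambda^2h^4V+n^{-2}h^2V)=O(V^3+\lambda^2V).$$

The second term of (16) is deterministic. Taylor's formula and $|\sigma''(a)|\lesssim|a|$ give
$$|m_t|\lesssim|\mathbb E[q_t\mid x]|+|\langle\bar w_t,x\rangle|\,\theta_\lambda^2+h^3.$$
By Assumption 1,
$$|\mathbb E[q_t\mid x]|\le\frac\eta n\sum_{k<t}\big(|\langle e_k,x\rangle|+|m_k|\big).$$
Lemma 3 implies $\frac\eta n\sum_{k<t}E_k\lesssim1/(n\sqrt\lambda)\le n^{-1/2}$. Starting from $|m_k|\lesssim h$, we first get $\|m_t\|_2\lesssim n^{-1/2}+h^2$. Substituting this bound once more,
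$$\|m_t\|_2\lesssim n^{-1/2}+h^3+h\sqrt A+h^2E_t.$$
Hence $\eta\sum_{t<2T}\|m_t\|_2^2\lesssim U/\lambda+h^4\lesssim U/\lambda$. Together with (3), this proves (17).

*Step 3: distance to the comparator.* Let $D_t=w_t-v_t$. Then $D_0=0$ and
$$D_{t+1}=(I-\eta\hat H_t)D_t+\eta g_t,\qquad0\preceq\hat H_t\preceq\hat\Sigma/4.$$
On $\Omega$, inequality (1) gives $\hat H_t\succeq c\hat\Sigma/(1+\|D_t\|)$. Expanding the square,
$$\|D_{t+1}\|^2\le\|D_t\|^2-\eta\|D_t\|_{\hat H_t}^2+2\eta\langle g_t,D_t\rangle+2\eta^2\|g_t\|^2.$$
Put $F=\eta\sum_{t<2T}\|D_t\|_{\Sigma_\lambda}^2$ and $Z=2\sqrt{GF}+4G$. Summing shows that $\max_t\|D_t\|^2$ and $\eta\sum_{t<2T}\|D_t\|_{\hat H_t}^2$ are both at most $Z$.

On $\Omega$ it follows that $F\lesssim Z+Z^{3/2}$. Then $Z^2\lesssim G(Z+Z^{3/2})+G^2$, which gives $Z\lesssim G+G^2$ and $F\lesssim G+G^3$.

Finally, $w_t-w_*=e_t+(v_t-\bar w_t)+D_t$, and the average of $\|D_t\|_\Sigma^2$ over $[T,2T)$ is at most $\lambda F$. Lemma 3 and (17) complete the proof. ∎

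*Proof of Theorem 1.* If $\varepsilon\ge1$, take $t=0$. Otherwise let $\lambda_*=\varepsilon^{1/6}n^{-2/3}\in[n^{-5/6},1]$, so that $\sqrt\varepsilon/(n\lambda_*)^2=\lambda_*$.

The functions $V$ and $A$ are non-increasing. By Proposition 1, every $\mu\ge\max(\lambda,\lambda_*)$ satisfies
$$V(\mu)\lesssim\varepsilon,\qquad\frac{A(\mu)}{(n\mu)^2}\lesssim\frac{\lambda+\sqrt\varepsilon}{(n\mu)^2}\le\frac1n+\lambda_*.\tag{18}$$
If $\lambda\ge\lambda_*$, Proposition 1 also gives $B(\lambda)\lesssim\varepsilon+\lambda_*$. When $\lambda\ge1$, this proves the theorem with $t=0$, since $\|w_*\|_\Sigma^2\le4B(\lambda)$.

When $\lambda<1$, let $\mu$ be the smallest number not below $\max(\lambda,\lambda_*)$ such that $V(\mu)\le\mu$. Since $V(1)\le1$, we have $\mu\le1$. By continuity, either $\mu=\lambda$, or $\mu=\lambda_*$, or $\mu=V(\mu)$.

In the first case, $B(\mu)\lesssim\varepsilon+\lambda_*$ by the previous paragraph. In the other two, the same bound follows from $B(\mu)\le R^2\mu$.

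By (18), the quantity $U$ at $\mu$ is $O(\min\{\mu,\varepsilon+\lambda_*\})$. Proposition 2 at $\mu$, together with (2), gives the required $t$. ∎

## E Proof of Theorem 2

**Construction.** Write $\varepsilon=\delta^{12/5}n^{-4/5}$. Then $\delta\ge n^{-1/12}$, and $\delta$ is as small as needed by the choice of $c$. With $\lambda$ as in the statement, we have $h=(n\delta^2)^{-1/5}$. Set $a=\sqrt\lambda$ and $d=\lceil n/(\delta^4h^2)\rceil$. Then
$$a=\delta h^2,\qquad h\le\delta^2,\qquad\frac1n\le\varepsilon=\delta^2a^2,\qquad\frac nd\le n^{-2/5}.$$

Let $v_0,v_1,v_2,\tilde v_1,\dots,\tilde v_d$ be orthonormal. Draw a type $j$ uniformly from $\{0,1,2\}$, and independently an index $J$ uniformly from $\{1,\dots,d\}$. Define
$$x=\begin{cases}v_0,&j=0,\\ \delta v_0+\sqrt{12j\lambda}\,v_j+\tfrac12\tilde v_J,&j=1,2,\end{cases}\qquad w_*=v_0+\sum_{j=1}^2\frac{\sqrt{j/12}}{256}\,v_j.$$
Labels follow Assumption 1. Assumption 2 holds with $R=2$.

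Put $\alpha=a/256$. For a vector $w$, let
$$p=\langle w-w_*,v_0\rangle,\qquad b_j=\sqrt{12j\lambda}\,\langle w-w_*,v_j\rangle,\qquad q_i=\tfrac12\langle w,\tilde v_{J_i}\rangle.$$
At a sample point of type $j\in\{1,2\}$, the prediction is $f_j+q_i$, where $f_j=\delta(1+p)+j\alpha+b_j$. The true log-odds are $f_j^*=\delta+j\alpha$.

Let $r_i=y_i-\sigma(\langle w,x_i\rangle)$. Denote by $\pi_j,\nu_j,\rho_j,M_j,N_j$ the sums of $1,\xi_i,r_i,q_i,q_i^2$ over the points of type $j$, each divided by $n$. For $j=1,2$, Taylor's formula gives
$$\rho_j=\nu_j+\pi_j\big(\sigma(f_j^*)-\sigma(f_j)\big)-\sigma'(f_j)M_j-\tfrac12\sigma''(f_j)N_j+O\big(\max_i|q_i|^3\big).\tag{19}$$

Call a point of type 1 or 2 *isolated* if no other such point has the same index $J$. Let $\kappa n$ be the number of those that are not isolated. Then $\mathbb E\kappa\le n/d\le\delta^4h^2$. Except with probability $n(n/d)^{10}\le n^{-3}$, no index occurs more than ten times. We work on this event.

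**Tikhonov regularization.** Let $\hat u$ minimize the penalized objective among the vectors with $p=b_1=b_2=0$. Optimality in the coordinates $\tilde v_J$ gives $q_i=O(h)$ at all points, and $q_i=hr_i/4$ at isolated points. Since $r_i=y_i-\frac12+O(\delta)$,
$$M_j=\frac h4\rho_j+O(h\kappa),\qquad N_j=\frac{\pi_jh^2}{64}+O\big(h^2(\delta+\kappa)\big),\qquad-\frac12\sigma''(f_j^*)=\frac\delta{16}+O(\delta^3).$$
Let
$$W=\delta a+h\kappa+\sum_{j=0}^2\big(|\nu_j|+|\pi_j-\tfrac13|\big),$$
so that $\mathbb EW^2\lesssim\varepsilon$. As $h^3\le\delta a$, formula (19) gives $\rho_j=\alpha/12+O(W)$ for $j=1,2$.

The gradient of the penalized objective at $\hat u$ vanishes along each $\tilde v_J$. Its components along $v_0$ and along $v_j$, $j=1,2$, are
$$\lambda-\nu_0-\delta(\rho_1+\rho_2)=O(W),\qquad\sqrt{12j\lambda}\,(\alpha/12-\rho_j)=O(\sqrt\lambda\,W).$$
Now let $p$ refer to $u_\lambda$. Pair the difference of the gradients at $u_\lambda$ and $\hat u$ with $u_\lambda-\hat u$, and apply (1) to the points of type 0:
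$$\pi_0\phi(p)+\lambda\|u_\lambda-\hat u\|^2\lesssim W\big(|p|+\sqrt\lambda\,\|u_\lambda-\hat u\|\big).$$
By Hoeffding's inequality, $W$ is below a small absolute constant except with probability $O(n^{-3})$. In that case the last display yields $p^2+b_1^2+b_2^2\lesssim W^2$.

At most $n$ of the coordinates $\langle u_\lambda,\tilde v_J\rangle$ are nonzero, and each is $O(h)$. Hence
$$\mathcal E(u_\lambda)\lesssim W^2+nh^2/d\lesssim W^2+\varepsilon.$$
On the exceptional events, use $\|u_\lambda\|^2\le2/\lambda\le2n$. This proves $\mathbb E\,\mathcal E(u_\lambda)\lesssim\varepsilon$.

**Gradient descent, early times.** Fix a small absolute constant $\gamma$, and then take $\delta$ sufficiently small compared with $\gamma$. By the Chebyshev and Markov inequalities, with probability at least $0.99$ we also have
$$|\nu_j|\le\gamma a,\qquad|\pi_j-\tfrac13|\le\gamma,\qquad\kappa\le\delta^2h.$$
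The rest of the argument is deterministic and applies to every run.

Let $s_t=\lambda S_t$ and $\omega_t=a(1+s_t^2)$. We claim that, as long as $s_t\le\gamma/\delta$,
$$|p_t|\le2,\qquad|b_{j,t}|\le\omega_t.\tag{20}$$
This holds at $t=0$, where $p_0=-1$ and $b_{j,0}=-j\alpha$.

Suppose that it holds up to time $t$. Then $f_j=\delta(1+p)+O(\delta^3)$ and $q_i=O(sh)=O(\gamma\delta)$ at all those times. At isolated points,
$$q_{i,t}=\frac1{4n}\sum_{k<t}\eta_kr_{i,k}=\frac{s_th}4\Big(y_i-\frac12+O(\delta)\Big).\tag{21}$$
The update along $v_j$ gives $\sum_{k<t}\eta_k\rho_{j,k}=(j\alpha+b_{j,t})/(12j\lambda)$. Therefore
$$M_j=O(h\omega_t+s_th\kappa)=O(\delta\omega_t),\qquad N_j=\frac{s_t^2h^2}{192}\big(1+O(\gamma)\big).$$
Also $(s_th)^3\le\gamma\omega_t$. Substituting in (19),
$$\rho_{j,t}=\frac1{12}(\alpha s_t^2-b_{j,t})+O(\gamma\omega_t+\delta|p_t|).\tag{22}$$

The update along $v_0$ is
$$p_{t+1}=p_t+\eta_t\big[\nu_0+\pi_0(\sigma(1)-\sigma(1+p_t))+\delta(\rho_{1,t}+\rho_{2,t})\big].$$
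Thus $|p_{t+1}|\le(1-c'\eta_t)|p_t|+C\eta_t\omega_t$ for an absolute $c'>0$. Iterating, $|p_{t+1}|\le e^{-c'S_{t+1}}+O(\omega_t)\le2$.

Since $b_{j,t+1}=b_{j,t}+12j\lambda\eta_t\rho_{j,t}$, formula (22) becomes
$$b_{j,t+1}=b_{j,t}+j\lambda\eta_t(\alpha s_t^2-b_{j,t})+O\big(\lambda\eta_t(\gamma\omega_t+\delta e^{-c'S_t})\big).$$
Let $\psi_j$ solve $\psi_j'=j(s^2-\psi_j)$ with $\psi_j(0)=-j$. Explicitly,
$$\psi_1(s)=s^2-2s+2-3e^{-s},\qquad\psi_2(s)=s^2-s+\tfrac12-\tfrac52e^{-2s}.$$
Their second derivatives are bounded. Hence $\alpha\psi_j(s_t)$ satisfies the same recursion as $b_{j,t}$, with error $O(\alpha\lambda^2\eta_t^2)$. The difference contracts by the factor $1-j\lambda\eta_t$, and $\sum_k\eta_ke^{-c'S_k}=O(1)$. It follows that
$$|b_{j,t+1}-\alpha\psi_j(s_{t+1})|\lesssim\gamma\omega_t+\delta\lambda\lesssim\gamma\omega_{t+1}.\tag{23}$$
As $|\psi_j(s)|\le2+s^2$, this closes the induction when $\gamma$ is small.

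Both $\psi_j$ are increasing. Moreover,
$$\psi_1(1)=1-3/e<0,\qquad\psi_2(1)=\tfrac12-\tfrac52e^{-2}>0,$$
and $\psi_2(s)/s^2\to1$. Hence $\max_j|\psi_j(s)|\gtrsim1+s^2$ for all $s\ge0$. For small $\gamma$, inequality (23) gives $\max_j|b_{j,t}|\gtrsim a$.

At least half of the indices $J$ do not occur in the sample, and their coordinates remain zero. By (2),
$$\mathcal E(w_t)\gtrsim\phi(p_t)+\sum_{j=1}^2\phi(\delta p_t+b_{j,t})\gtrsim a^2=\lambda.$$

**Gradient descent, late times.** Suppose that the run passes $s=\gamma/\delta$. At the last time before it does, (21) gives $|q_i|\gtrsim h/\delta$ at each isolated point. There are at least $n/2$ such points. Each residual has the fixed sign of $2y_i-1$, so $|q_i|$ never decreases at these points.

Apply (2) to test points whose index is unseen or belongs to an isolated point. With $j_i$ the type of point $i$, at all later times
$$\mathcal E(w_t)\gtrsim\sum_{j=1}^2\phi(f_j-f_j^*)+\frac1d\sum_{i\text{ isolated}}\phi(f_{j_i}-f_{j_i}^*+q_i)\gtrsim\frac1d\sum_{i\text{ isolated}}\phi(q_i).$$
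The last expression is at least of order $nh^2/(d\delta^2)\asymp\lambda$. ∎

## F Proof of Theorem 3

**Construction.** Let $\omega=n^{-3/7}$, $d=\lceil n/\omega^2\rceil$ and $\mu=\gamma\sqrt\omega$. The absolute constant $\gamma\in(0,1]$ is fixed below. For independent standard Gaussian vectors $g\in\mathbb R^2$ and $\tilde g\in\mathbb R^d$, set
$$x=\big(g^{(1)},\ \sqrt\mu\,g^{(2)},\ \sqrt{n\omega/d}\;\tilde g\big),\qquad w_*=(1,\ \omega/\sqrt\mu,\ 0).$$
For $w=(w^{(1)},w^{(2)},\tilde w)$, let $\beta=(w^{(1)},\sqrt\mu\,w^{(2)})$. Then $\beta_*=(1,\omega)$ and
$$\|w-w_*\|_\Sigma^2=|\beta-\beta_*|^2+\frac{n\omega}d\|\tilde w\|^2.$$
For every $v$, the event $\{|\langle v,x\rangle|\ge\|v\|_\Sigma/2,\ |f_*(x)|\le4\}$ has probability at least $1/4$. Thus (2) gives
$$\mathcal E(w)\gtrsim\phi(\|w-w_*\|_\Sigma).\tag{24}$$

Write $\langle w,x_i\rangle=\langle\beta,g_i\rangle+q_i$, and let $K=(\langle\tilde g_i,\tilde g_j\rangle/d)_{i,j}$. For $c\in\mathbb R^n$, let $\|c\|_n^2=\frac1n\sum_ic_i^2$.

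The standard bound for Gaussian matrices [15, Theorem 4.6.1] gives $\|K-I\|\lesssim\sqrt{n/d}\le\omega$, except with probability $2e^{-n}$. We work on this event. If $\tilde w=(n\omega d)^{-1/2}\sum_ic_i\tilde g_i$, then
$$q=Kc,\qquad\frac{n\omega}d\|\tilde w\|^2=\frac{\langle c,Kc\rangle}d\asymp\omega^2\|c\|_n^2.\tag{25}$$

**Tikhonov regularization.** Let $r^*=r(y,f_*(x),\theta)$. By rotation invariance, $P[r^*g]=\Lambda(\theta)\beta_*$, where
$$\Lambda(\theta)=P[f_*\,m(f_*,\theta)]/|\beta_*|^2.$$
Lemma 2 shows that $\Lambda(\theta)\asymp\theta^2$ for small $\theta$. By continuity, there is $\theta\asymp\omega^{1/3}$ with $\Lambda(\theta)=\omega/\theta$. We choose $\lambda=\omega/\theta\asymp\omega^{2/3}$.

Let $\hat u$ minimize the penalized objective subject to $\beta=\beta_*$, and let $r$ be its vector of residuals. Optimality in $\tilde w$ shows that (25) applies with $c=\theta r$. So $r_i=y_i-\sigma(f_*(x_i)+\theta(Kr)_i)$, and the slope bound in the proof of Lemma 2 gives $\|r-r^*\|_n\lesssim\theta\omega$.

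If $P_n|g|^2\le3$, the gradient in $\beta$ of the penalized objective at $\hat u$ is
$$\Gamma=-P_n[rg]+\lambda(1,\omega/\mu)=-(P_n-P)[r^*g]+O(\theta\omega+\lambda\omega/\mu).$$
The last term is $O(\omega^{7/6})=O(n^{-1/2})$.

Except with exponentially small probability, $P_n|g|^2\le3$, the norm $|\Gamma|$ is below a small absolute constant, and $P_n[g\otimes g\,\mathbf 1_{|g|\le3}]\succeq cI$. Let $\mathcal I$ be the set of indices with $|g_i|\le3$ and $|q_i|\le1$ at $\hat u$. The second condition removes a fraction $O(\theta^2)$ of the sample, so $\frac1n\sum_{i\in\mathcal I}g_i\otimes g_i\succeq cI/2$.

Let $\Delta=u_\lambda-\hat u$, and let $\Delta\beta$ and $\Delta q$ be the corresponding changes in $\beta$ and $q$. Then $\|\Delta q\|_n^2\le2\omega\|\Delta\|^2\le\lambda\|\Delta\|^2$. Pairing the difference of the gradients with $\Delta$, and using (1), gives
$$|\Gamma|\,|\Delta\beta|\gtrsim\frac1n\sum_{i\in\mathcal I}\phi(\langle\Delta\beta,g_i\rangle+\Delta q_i)+\|\Delta q\|_n^2\gtrsim\frac1n\sum_{i\in\mathcal I}\phi(\langle\Delta\beta,g_i\rangle)\gtrsim\phi(|\Delta\beta|).$$
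Since $|\Gamma|$ is small, this forces $|\Delta\beta|\lesssim|\Gamma|$.

Formula (25) also applies to $u_\lambda$, with $\|c\|_n\le\theta$. Hence $\mathcal E(u_\lambda)\lesssim|\Gamma|^2+\omega^2\theta^2$. On the exceptional events, use $\|u_\lambda\|^2\le2/\lambda$. Taking expectations gives $\mathbb E\,\mathcal E(u_\lambda)\lesssim1/n$.

**Expansion of the gradient.** With probability tending to one, $P_n|g|^2\le3$, $P_n\xi^2\gtrsim1$, and the vector
$$k=-\tfrac12P_n[\sigma''(f_*)\xi^2g]$$
satisfies $|k|\lesssim1$ and $k^{(1)}\gtrsim1$. Also with probability tending to one, the averages
$$(P_n-P)\big[(y-\sigma(\langle\beta,g\rangle))g\big],\quad P_n\big[\xi\,\sigma'(\langle\beta,g\rangle)g\big],\quad P_n\big[\xi\,\sigma'(\langle\beta,g\rangle)\sigma'(\langle\beta',g\rangle)g\big]\tag{26}$$
have norm at most $\omega$, uniformly over $|\beta|,|\beta'|\le4$.

To see this, note that these averages and their derivatives in $(\beta,\beta')$ are centered, with variance $O(1/n)$. The Sobolev inequality in the four parameters bounds the expected suprema by $O(n^{-1/2})=o(\omega)$. We work on this event and fix any run of GD. The constants below do not depend on $\gamma$.

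Let $r_t$ be the vector of residuals, and define
$$e_t=\beta_t-\beta_*,\qquad h_t=\omega S_t,\qquad I_t=\omega\sum_{l<t}\eta_l|e_l|,\qquad c_t=\omega\sum_{l<t}\eta_lr_l.$$
Formula (25) holds with $c=c_t$, and each entry of $c_t$ is at most $h_t$ in absolute value. Write $O_n(b)$ for a vector whose $\|\cdot\|_n$ norm is $O(b)$.

Suppose that $h_t\le1$ and $|\beta_l|\le4$ for $l\le t$. Then $q_l=c_l+O_n(\omega h_l)$ and $r_l=\xi+O_n(|e_l|+h_l)$. Summing,
$$c_t=h_t\xi+O_n(I_t+h_t^2).\tag{27}$$
Inserting (27) in the first-order expansion of $r_l$, and summing again,
$$c_t=\xi\,\omega\sum_{l<t}\eta_l\big(1-h_l\sigma'(\langle\beta_l,g\rangle)\big)+O_n(\omega+I_t+h_t^3).\tag{28}$$

Now expand $\rho_t=P_n[r_tg]$ to second order in $c_t$. Use (26) and (28) for the linear term, and (27) for the quadratic term. This gives
$$\rho_t=-\nabla L_0(\beta_t)+h_t^2k+O(\omega+I_t+h_t^3+h_t^2|e_t|),\tag{29}$$
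where $L_0(\beta)$ is the expected risk at $\tilde w=0$. The GD update is
$$\beta_{t+1}=\beta_t+\eta_t(\rho_t^{(1)},\mu\rho_t^{(2)}).$$

Gaussian integration by parts gives $\nabla L_0(\beta)=a(\beta)\beta-a(\beta_*)\beta_*$, with $a(\beta)=P[\sigma'(\langle\beta,g\rangle)]$. The function $a$ is smooth and even in $\beta^{(2)}$, and $L_0$ is strongly convex on bounded sets. Thus, for some $a_t,a_t'\in[c_1,1/4]$ with $c_1>0$ absolute,
$$\partial_1L_0(\beta_t)=a_te_t^{(1)}+O\big((\beta_t^{(2)})^2+\omega^2\big),\qquad\partial_2L_0(\beta_t)=a_t'\beta_t^{(2)}+O(\omega).$$

We claim that there are absolute constants $M_1\ge1$ and $\bar h\le1/M_1$ such that, as long as $h_t\le\bar h$,
$$|e_t^{(1)}|\le e^{-c_1S_t}+M_1(\omega+h_t^2),\qquad|\beta_t^{(2)}|\le M_1(\omega+h_t^2).\tag{30}$$
This is true at $t=0$. If it holds up to time $t$, then for large $n$ we have $|\beta_t|\le4$ and $I_t\lesssim\omega+M_1h_t^3$. Formula (29) becomes
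$$\rho_t^{(1)}=-a_te_t^{(1)}+k^{(1)}h_t^2+O(\omega+M_1h_t^3),\qquad\rho_t^{(2)}=-a_t'\beta_t^{(2)}+O(\omega+h_t^2),\tag{31}$$
with constants independent of $M_1$. Both recursions are contractions. Iterating them proves (30) at time $t+1$, provided $M_1$ is large enough.

We then decrease $\bar h$ so that, for an absolute $c_2>0$,
$$e_{t+1}^{(1)}\ge(1-\eta_ta_t)e_t^{(1)}+\eta_t(c_2h_t^2-C\omega).\tag{32}$$

**Gradient descent, intermediate times.** Suppose that $S_t\ge4$ and $h_t\le\bar h$, and iterate (32). The steps $l<t$ with $S_l\ge S_t-2$ have total length at least one. For these steps $h_l\ge h_t/2$, and the products of the later contraction factors are bounded below. Hence
$$e_t^{(1)}\ge c_3h_t^2-C'\omega-e^{-c_1S_t}.$$
So there is an absolute $M$ such that, for large $n$, we have $e_t^{(1)}\ge\omega$ whenever $M/\sqrt\omega\le S_t\le\bar h/\omega$.

**Gradient descent, early times.** If $S_t\le M/\sqrt\omega$, the second part of (31) gives
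$$|\beta_t^{(2)}|\le C\mu S_t(\omega+h_t^2)\le C\gamma M(1+M^2)\omega.$$
Fix $\gamma$ so that this is at most $\omega/2$. Then $|e_t^{(2)}|\ge\omega/2$.

**Gradient descent, late times.** Suppose that the run passes $S=\bar h/\omega$. If $\bar h$ was chosen small enough, (27) gives $\|c_t\|_n\gtrsim\bar h$ at the last time before it does. Each residual has a fixed sign, so $\|c_t\|_n$ never decreases. By (25), $\|w_t-w_*\|_\Sigma\gtrsim\omega$ at all later times.

In all three ranges, $\|w_t-w_*\|_\Sigma\gtrsim\omega$. By (24), $\inf_t\mathcal E(w_t)\gtrsim\omega^2=n^{-6/7}$. ∎
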